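# Optimal Approximation by Parametric Matrix Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well one eigenvalue of an $n\times n$ Hermitian matrix, affine in $p$ input features, can approximate a given function. Such parametric matrix models are known to be universal approximators. We prove an explicit error bound for every continuous function and show that its order cannot be improved. For functions of Hölder smoothness $s>0$, the worst-case error has exact order $n^{-s}$ when $p\le2$ and exact order $(n^2\log n)^{-s/p}$ when $p\ge3$. With three or more features, the models therefore outperform by a logarithmic factor every linear method with the same number of parameters. The optimal rate is reached by an isolated eigenvalue of real symmetric matrices whose elements have $O(\log n)$ binary digits.

---

Anyone who builds an emulator must decide how large to make it. For the parametric matrix models (PMMs) of Cook, Jammooa, Hjorth-Jensen, Lee and Lee [1], this means choosing a matrix dimension $n$. Their simplest model, the affine eigenvalue PMM, has the output

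$$g(x)=\lambda_k\big(M(x)\big),\qquad M(x)=M_0+\sum_{l=1}^p x_lM_l,$$

where the $M_l$ are Hermitian $n\times n$ matrices and the eigenvalues are listed in increasing order. The universal approximation theorem of Ref. [1] states that these outputs are dense in the continuous functions on any compact domain. It gives no bound on $n$, and its proof adds functions by taking tensor products, so that the dimension is multiplied with each new term. In this work we find the dimension that is necessary and sufficient, up to a constant factor.

Let $Q=[0,1]^p$, and let $\mathcal P_n$ be the set of all outputs of dimension $n$, with any index $k$. We measure regularity by the modulus of smoothness

$$\omega_r(f,h)=\sup\Big\{\Big|\sum_{i=0}^r(-1)^{i}\tbinom ri f(x+iv)\Big| : |v|\le h,\ x\in Q,\ x+rv\in Q\Big\}.$$

For $s=a+\alpha$, with $a\geq 0$ an integer and $0<\alpha\le1$, the Hölder ball $\mathcal H^s$ consists of the functions on $Q$ whose partial derivatives up to order $a$ are bounded by one, those of order $a$ being $\alpha$-Hölder with constant one. The length scale that a PMM can resolve turns out to be

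$$h_n=\begin{cases}1/n,&p\le2,\\ (n^2\log n)^{-1/p},&p\ge3.\end{cases}$$

**Theorem 1.** *For all $p,r\ge1$ there are $C$ and $n_0$ such that every continuous $f:Q\to\mathbb R$ satisfies*
$$\inf_{g\in\mathcal P_n}\|f-g\|_\infty\le C\,\omega_r(f,h_n)\qquad(n\ge n_0).$$

**Theorem 2.** *For all $p\ge1$, $s>0$ and $1\le u\le\infty$, as $n\to\infty$,*
$$\sup_{f\in\mathcal H^s}\ \inf_{g\in\mathcal P_n}\|f-g\|_{L^u(Q)}\asymp h_n^{\,s}.$$
*The upper bound is attained with $k=\lceil n/2\rceil$ and real symmetric matrices whose elements are dyadic rationals with $O(\log n)$ binary digits. The output eigenvalue can be kept at distance at least one from the rest of the spectrum throughout $Q$.*

Here $\asymp$ denotes equality up to factors depending only on $p$ and $s$. Theorem 1 contains the theorem of Ref. [1], since any compact domain can be scaled into $Q$ and any continuous function on it extends to $Q$. By Theorem 2, accuracy $\epsilon$ on $\mathcal H^s$ requires dimension

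$$n\asymp\epsilon^{-1/s}\quad(p\le2),\qquad\qquad n\asymp\frac{\epsilon^{-p/(2s)}}{\sqrt{\log(1/\epsilon)}}\quad(p\ge3).$$

For $p\ge3$ the whole model is then written down with $O(n^2\log n)=O(\epsilon^{-p/s})$ bits. This is the order of the metric entropy of $\mathcal H^s$ [2], so no encoding of any kind is shorter by more than a constant factor. The logarithm also appears in the capacity of the model, and it is lost if the parameters must depend continuously on the target.

**Theorem 3.** *Let $p\ge3$. The classifiers $\mathbf 1[g>0]$, $g\in\mathcal P_n$, have Vapnik–Chervonenkis (VC) dimension of exact order $n^2\log n$. If $k$ is fixed and the matrices $M_l$ are chosen as continuous functions of $f\in\mathcal H^s$ in the uniform norm, then the worst-case uniform error is at least a constant times $n^{-2s/p}$.*

Several earlier results bear on these statements. Shtoff [3] studies the same model as the "spectral neuron" and quotes universality in its qualitative form. O'Reilly and Chandrasekaran [4] treat the largest eigenvalue, which is convex, and bound its capacity from above by counting sign patterns. The closest quantitative work we know is that of Boralevi et al. [5], who represent all polynomials of degree $d$ in $p\ge2$ variables by determinants of dimension $O(d^{p/2})$. Combining their construction with Jackson's theorem and a Schur complement gives the rate $n^{-2s/\max(p,2)}$. Our upper bound for $p\le2$ is obtained in just this way. The main new result is that this rate can be beaten for every $p\ge3$ and every $s>0$, by exactly the factor $(\log n)^{-s/p}$.

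A similar logarithmic gain is known for ReLU networks [6, 7]. Those constructions feed one computed number into many nonlinear units. In the matrix constructions available to us, each further use of a number requires another copy of the block that computed it, which would cancel the gain. We therefore proceed in three steps. First, we look up an entire $D\times D$ matrix for only $D$ times the cost of looking up one number. Second, we cut a diagonal submatrix out of it, using the dense families of induced matchings of Alon, Moitra and Sudakov [8]. These remove interference between matrix elements, much as they do between messages on a shared channel [9]. Third, we store information in the order of the diagonal elements, an idea from Maass's work on threshold networks [10], and read it with a single matrix inverse. Each element then carries a constant times $\log n$ usable bits. The passage from stored bits to functions follows the usual multiscale pattern; see, for example, Ref. [11].

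We have thus found the exact order of approximation of affine eigenvalue PMMs for every number of features and every Hölder smoothness. Sharp avoided crossings of the output level, which drive the proof in Ref. [1], are not needed to attain it. The results are asymptotic and our constants are large. They concern which models exist, and we make no claim that gradient descent finds them. All proofs are given in Methods.

## Methods

We write $[m]=\{0,\dots,m-1\}$. Matrix norms are spectral norms unless stated otherwise. Implied constants depend only on fixed quantities such as $p$, $r$, $s$ and the exponent $A$ below. A point is called *$\eta$-interior* if each of its coordinates is at distance at least $\eta$ from the integers. The floor of a vector is taken coordinatewise.

## S1. Properties of Rational Realizations

We start with an addition theorem in which dimensions add rather than multiply. A *realization* of a real matrix-valued function $F$ on a closed cube is a formula
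$$F(x)=UL(x)^{-1}V,$$
where $U$ and $V$ are constant and $L$ is a real affine square matrix, invertible on the whole cube. Its *size* is the dimension of $L$. Its *height* is the maximum of $2$, $\|U\|$, $\|V\|$, $\sup\|L\|$ and $\sup\|L^{-1}\|$.

Each construction below has one large integer parameter ($d$, $q$, $m$ or $n$). We say that $F$ has *cost* $N$ if it has a realization of size at most $N$ whose height is bounded by a fixed power of that parameter. The following rules are standard in realization theory; see, for example, Ref. [12].

1. An affine scalar function $a(x)$ has cost $2$, by taking $L=\begin{pmatrix}1&-a\\0&1\end{pmatrix}$. A constant matrix with $d$ rows has cost $d$. Transposition, multiplication by constant matrices and affine substitution of the variables are free.

2. Costs add under sums and direct sums, by taking $L$ block diagonal.

3. Costs add under products, because
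$$F_1F_2=\begin{pmatrix}U_1&0\end{pmatrix}\begin{pmatrix}L_1&-V_1U_2\\0&L_2\end{pmatrix}^{-1}\begin{pmatrix}0\\V_2\end{pmatrix}.$$

4. If $F$ is $d\times d$, has cost $N$ and is invertible on the cube, then $F^{-1}$ has cost $N+d$. Indeed, $F^{-1}$ is the lower right block of the inverse of $\begin{pmatrix}L&V\\-U&0\end{pmatrix}$.

5. If the column vectors $v_i(x)$ have dimensions $d_i$ and costs $N_i$, then $v_1\otimes\dots\otimes v_j$ has cost $\sum_i d_1\cdots d_{i-1}N_i$. This follows from $v\otimes w=(I\otimes w)v$ and rules 2 and 3.

In rule 4, every block of the new inverse is a fixed polynomial in $U,V,L^{-1},F^{-1}$. Heights therefore stay polynomially bounded under three conditions: the affine functions, constant matrices and inverses $F^{-1}$ used have polynomially bounded norms; sums and direct sums have polynomially many terms; and the rules are nested to bounded depth. These conditions hold in every application below.

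## S2. Eigenvalue Emulation of Rational Functions

**Lemma 1.** *Let a scalar function $g$ on $Q$ have a realization of size $N$ and height $H$. Let $n\ge2N+1$ and $0<\epsilon\le1$. There is a real symmetric affine $n\times n$ matrix $M(x)$, with $\|M(x)\|=O(H^8/\epsilon)$ on $Q$, such that*
$$|\lambda_{\lceil n/2\rceil}(M(x))-g(x)|\le\epsilon\qquad(x\in Q).$$
*This eigenvalue is at distance at least $8$ from all the others.*

*Proof.* First let $n=2N+1$. Put $t^2=16H^7/\epsilon$ and
$$G=\begin{pmatrix}0&L\\L^T&0\end{pmatrix},\qquad w=\begin{pmatrix}V\\-U^T/2\end{pmatrix},\qquad M=\begin{pmatrix}0&tw^T\\tw&t^2G\end{pmatrix}.$$
Then $w^TG^{-1}w=-g$, $\|w\|^2\le2H^2$ and $|g|\le H^3$. The matrix $G$ has $N$ eigenvalues of each sign, all of modulus at least $1/H$.

Fix $x$ and take $\lambda=g(x)\pm\epsilon$, so that $|\lambda|\le2H^3\le t^2/(2H)$. The block $t^2G-\lambda I$ still has $N$ eigenvalues of each sign. Its Schur complement in $M-\lambda I$ is
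$$-\lambda-w^T(G-\lambda t^{-2}I)^{-1}w=g-\lambda+e,\qquad |e|\le4H^4|\lambda|t^{-2}\le\epsilon/2.$$
By additivity of inertia, $M$ has exactly $N$ eigenvalues below $g-\epsilon$ and exactly $N+1$ below $g+\epsilon$. Hence $|\lambda_{N+1}-g|\le\epsilon$. By interlacing, all other eigenvalues have modulus at least $t^2/H\ge3H^3$, so the gap is at least $H^3\ge8$.

For larger $n$, append $\lceil n/2\rceil-N-1$ diagonal elements $-3H^3$ and $\lfloor n/2\rfloor-N$ diagonal elements $3H^3$. ∎

The upper bounds now reduce to the following statement, which is proved in Sections S3–S6.

**Proposition.** *For all large $n$ and every continuous $f$ with $\|f\|_\infty\le1$, there is a function $g$ of cost at most $(n-1)/2$ with $\|f-g\|_\infty=O(\omega_r(f,h_n))$.*

Theorem 1 follows by rescaling $f$ and letting $\epsilon\to0$ in Lemma 1.

For the upper bound in Theorem 2, take $r=\lceil s\rceil$, so that $\omega_r(f,h)=O(h^s)$ on $\mathcal H^s$. Apply Lemma 1 with $\epsilon=h_n^s$. Since $H=n^{O(1)}$, all elements of the $M_l$ are $n^{O(1)}$. Round them symmetrically to $\lceil C\log n\rceil$ binary places. If $C$ is large, $M(x)$ changes by at most $h_n^s$ in norm. By Weyl's inequality, the error remains $O(h_n^s)$ and the gap remains at least one.

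## S3. One and Two Input Features

We use the elementary inequality $\omega_r(f,th)\le(1+t)^r\omega_r(f,h)$ and the classical theorem of Jackson and Whitney [13, 14]:

**(J)** For $d\ge r$, every continuous $f$ on $Q$ is within $O(\omega_r(f,1/d))$ of a polynomial of degree less than $d$ in each variable.

The next lemma is Example 5.1 of Ref. [5], written in the Chebyshev basis to control the height.

**Lemma 2.** *For $p\le2$, a polynomial $P$ of degree less than $d$ in each variable, with $\|P\|_\infty=O(1)$ on $Q$, has cost $2d$.*

*Proof.* Let $y=2x-1$ and $\tau(x)=(T_j(y))_{j\in[d]}$. The equations
$$\tau_0=1,\qquad \tau_1-y\tau_0=0,\qquad \tau_j-2y\tau_{j-1}+\tau_{j-2}=0$$
form an affine, unit lower triangular system. The nonzero elements of its inverse are Chebyshev polynomials of the first or second kind, bounded by $d$ on $[-1,1]$. Thus $\tau$ has cost $d$. For $p=2$ we have $P=\tau(x_1)^T\Omega\,\tau(x_2)$, where the Chebyshev coefficients $\Omega_{ij}$ are at most $4\|P\|_\infty$ in modulus. For $p=1$ a single factor suffices. ∎

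Taking $d=\lfloor(n-1)/4\rfloor$ in (J) proves the Proposition for $p\le2$. In Sections S4–S6 we assume $p\ge3$.

## S4. Matrix-Valued Lookup Tables

We need two kinds of scalar functions. The first kind identifies the unit interval containing $z$. For integers $j\geq 0$ and $q\ge1$, let
$$\chi_j(z)=\frac1{1+(2z-2j-1)^{2q}}.$$
With $\theta_i=(2i+1)\pi/(2q)$, partial fractions give
$$\frac1{1+y^{2q}}=\frac1{2q}\sum_{i=0}^{2q-1}\frac{1-y\cos\theta_i}{(y-\cos\theta_i)^2+\sin^2\theta_i}.$$
Each denominator is at least $q^{-2}$. Hence $\chi_j$ has cost $O(q)$ when $j$ and $z$ are polynomially bounded.

If $z$ is $\eta$-interior, then $|2z-2j-1|$ is at most $1-2\eta$ for $j=\lfloor z\rfloor$ and at least $1+2\eta$ otherwise. Consequently
$$|\chi_j(z)-\delta_{j,\lfloor z\rfloor}|\le e^{-2\eta q}.\tag{S1}$$

The second kind is cheaper. It identifies the interval only when its residue modulo $\ell$ is already known. Let $\phi(y)=1/(1+y^2)$. For $\ell\in\{q,q^2\}$ and $z\in[0,q^4]$, let $\Phi_\ell(z)$ be the vector with elements $\phi(4z/\ell-i)$, $0\le i\le4q^4/\ell$. It has cost $O(q^4/\ell)$.

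**Lemma 3.** *There are uniformly bounded functions $\beta_k^\ell$, $k\in[q^4]$, each a linear combination of the elements of $\Phi_\ell$ with coefficients of modulus at most $2$, such that for $k^*\in[q^4]$ and $z\in[k^*,k^*+1]$,*
$$\sum_{k\equiv k^*\ (\mathrm{mod}\ \ell)}\big|\beta^\ell_k(z)-\delta_{k,k^*}\big|=O(1/\ell).\tag{S2}$$

*Proof.* Fix a residue $\varrho\in[\ell]$, and let $i_0$ be an integer nearest to $4\varrho/\ell$. We interpolate at the nodes $\varrho+a\ell$, $a\in[q^4/\ell]$, using the elements of $\Phi_\ell$ with indices $i_0+4a$.

The interpolation matrix has elements $\phi(4\varrho/\ell-i_0+4(a-a'))$. Its diagonal elements are at least $4/5$. The other elements of any row sum to at most $2\sum_{j\ge1}(7j/2)^{-2}<3/10$. So the matrix is invertible, and data bounded by one are interpolated with coefficients bounded by two. The sums $\sum_i\phi(y-i)$ and $\sum_i|\phi'(y-i)|$ are bounded in $y$, so the interpolant is $O(1)$ and has derivative $O(1/\ell)$.

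Let $\beta_k^\ell$ interpolate the value one at $k$ and zero at the other nodes of its residue class. For any signs $\sigma_k$ on the class of $k^*$, we then have $\sum_k\sigma_k\beta_k^\ell(z)=\sigma_{k^*}+O(1/\ell)$ on $[k^*,k^*+1]$. Maximizing over the signs gives Eq. (S2). ∎

We can now store $q^{4p}$ matrices, each with $D^2$ elements, at a cost equal to the square root of the total number of elements, up to a constant.

**Lemma 4.** *Let $D\le q$. Let $W_k$, $k\in[q^4]^p$, be real $D\times D$ matrices with elements in $[-1,1]$. There is a function $W(z)$ on $[0,q^4]^p$, of cost $O(Dq^{2p})$, such that every element of $W(z)-W_{\lfloor z\rfloor}$ is $O(1/q)$ at all $q^{-1/2}$-interior points.*

*Proof.* For a map $\rho$ from $[q^4]$ to a finite set, define the vector $E_\rho(z)=\sum_{j\in[q^4]}\chi_j(z)e_{\rho(j)}$, where the $e_i$ are standard basis vectors. It has cost $O(q^5)$. We use the maps
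$$\rho_1(j)=j\bmod q,\qquad\rho_2(j)=j\bmod q^2,\qquad\rho_3(j)=j,\qquad\rho_4(j)=\lfloor j/q^2\rfloor,$$
whose ranges have $q$, $q^2$, $q^4$ and $q^2$ elements. Set
$$X(z)=\Big[\bigotimes_{l=4}^pE_{\rho_2}(z_l)\Big]\otimes E_{\rho_1}(z_1)\otimes E_{\rho_2}(z_2)\otimes\Phi_q(z_1),$$
$$Y(z)=\Big[\bigotimes_{l=4}^pE_{\rho_4}(z_l)\Big]\otimes E_{\rho_3}(z_3)\otimes\Phi_{q^2}(z_2),$$
omitting the brackets when $p=3$.

By rule 5, the cost of $X$ is $O(q^{2p-5}\cdot q^5+q^{2p-3}\cdot q^3)$, and the cost of $Y$ is $O(q^{2p-6}\cdot q^5+q^{2p-2}\cdot q^2)$. Both are $O(q^{2p})$.

For $k\in[q^4]^p$, let
$$\Xi_k(z)=\prod_{l=1}^3\big[E_{\rho_l}(z_l)\big]_{\rho_l(k_l)}\ \prod_{l=4}^p\big[E_{\rho_2}(z_l)\big]_{\rho_2(k_l)}\big[E_{\rho_4}(z_l)\big]_{\rho_4(k_l)},$$
and define
$$W(z)=\sum_k\Xi_k(z)\,\beta^q_{k_1}(z_1)\,\beta^{q^2}_{k_2}(z_2)\,W_k.$$
Each scalar weight in this sum is a bilinear form in $X$ and $Y$ with bounded coefficients. Hence $W=(I_D\otimes X)^T\Omega\,(I_D\otimes Y)$ for a constant matrix $\Omega$ of polynomially bounded norm. This proves the cost bound.

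Let $z$ be $q^{-1/2}$-interior and $k^*=\lfloor z\rfloor$. By Eq. (S1), $\Xi_k(z)$ is within $q^{O(1)}e^{-2\sqrt q}$ of the indicator of the conditions
$$k_1\equiv k_1^*\ (\mathrm{mod}\ q),\qquad k_2\equiv k_2^*\ (\mathrm{mod}\ q^2),\qquad k_l=k_l^*\quad(l\ge3).$$
Replacing each $\Xi_k$ by this indicator changes the elements of $W$ by $O(1/q)$. Applying Eq. (S2) to the remaining sums over $k_1$ and $k_2$ completes the proof. ∎

## S5. Storing Many Bits in One Matrix Element

The next lemma is a bipartite variant, on the Boolean cube, of the geometric construction in Ref. [8]. We include its short proof.

**Lemma 5.** *Let $d$ be a sufficiently large multiple of four, $D=2^d$ and $\mu=D^{1/4}$. A $D\times D$ matrix contains at least $D^2/(2\mu)$ pairwise disjoint sets of $\mu$ positions,*
$$\mathcal M_a=\{(u_{a,i},v_{a,i}):i\in[\mu]\},$$
*such that for $i\ne i'$ the position $(u_{a,i},v_{a,i'})$ lies in none of these sets.*

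*Proof.* Label the rows and columns by $\{\pm1\}^d$, and let $\mathcal E=\{(u,v):|u\cdot v|\le2\sqrt d\}$. Chebyshev's inequality gives $|\mathcal E|\ge3D^2/4$. Divide $\mathcal E$ into at most $3^d$ classes according to the value of $u+v$.

Say that two members $(u,v)$ and $(u',v')$ of one class *conflict* if $(u,v')$ or $(u',v)$ is in $\mathcal E$. Within a class,
$$u\cdot v'-u\cdot v=u\cdot(u-u')=u'\cdot v-u'\cdot v',$$
and the middle expression is twice the Hamming distance between $u$ and $u'$. A conflict therefore forces this distance to be at most $2\sqrt d$. Each member thus conflicts with at most $\Delta=(d+1)^{2\sqrt d}$ members, itself included.

As long as a class has at least $\mu\Delta$ unused members, we can greedily choose $\mu$ of them with no mutual conflicts and make them a set $\mathcal M_a$. When this process stops, fewer than $3^d\mu\Delta$ members are unused. Since $3\cdot2^{1/4}<4$, this is at most $D^2/4$ for large $d$. ∎

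If a matrix vanishes outside the union of these sets, then its submatrix with rows $u_{a,i}$ and columns $v_{a,i}$ is diagonal for every $a$. This is the property that produces the logarithm.

**Lemma 6.** *Fix $A>0$. For all large $m$ and every $\sigma:[m]^p\to\{\pm1\}$, there is a function $g$ on $[0,m]^p$ of cost $O(\sqrt{m^p/\log m})$ such that $|g|\le1$ everywhere and*
$$|g(y)-\sigma(\lfloor y\rfloor)|\le m^{-A}$$
*at all $m^{-1/10}$-interior points.*

*Proof.* **Parameters.** Put
$$b=\Big\lfloor\frac{\log_2m}{1000}\Big\rfloor,\quad B=2^b,\quad\mu=2B^2,\quad D=\mu^4,\quad\kappa=\Big\lfloor\Big(\frac{D^2b}4\Big)^{1/p}\Big\rfloor,\quad q=\Big\lceil\Big(\frac m\kappa\Big)^{1/4}\Big\rceil.$$
For large $m$ we have
$$\kappa\le D\le m^{0.01},\qquad m^{0.24}\le q\le2m^{1/4},\qquad D/\sqrt q\le m^{-0.11}.\tag{S3}$$
Since $\kappa^p\asymp D^2b$, we also have
$$Dq^{2p}=O\big(D(m/\kappa)^{p/2}\big)=O\big(\sqrt{m^p/\log m}\big).\tag{S4}$$

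**Encoding.** Extend $\sigma$ by the value $1$ to $[\kappa q^4]^p$. Write each cell index as $\kappa k+t$, with a block index $k\in[q^4]^p$ and a position $t\in[\kappa]^p$.

Take $D^2/(2\mu)$ sets $\mathcal M_a$ from Lemma 5. There are $D^2b/4\ge\kappa^p$ triples $(a,j,\nu)$ with $1\le j\le B^2$ and $1\le\nu\le b$. Assign distinct triples $(a_t,j_t,\nu_t)$ to the positions $t$. For each pair $(k,a)$, the data now form a list of $B^2$ words $w_j\in\{\pm1\}^b$. Letter $\nu$ of $w_j$ is $\sigma(\kappa k+t)$ if $t$ has the triple $(a,j,\nu)$, and is $1$ if that triple is unused.

We factor $w_j=w_j'w_j''$, letter by letter, so that no word occurs more than $2B$ times in either new list. If a word $w$ occurs at $n_w$ indices $j$, let $w'_j$ run cyclically through all $B$ words at those indices. Then $w_j''=ww_j'$ also runs cyclically through all words. Any word occurs in either list at most $\sum_w\lceil n_w/B\rceil\le2B$ times, as required.

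We construct a function $g'$ that reads the lists $(w'_j)$. Fix a map $\xi:[\mu]\to\{\pm1\}^b$ that takes each value exactly $2B$ times. For each $(k,a)$, choose an injection $j\mapsto i(j)\in[\mu]$ with $\xi(i(j))=w_j'$. Place the integer $j$ at position $(u_{a,i(j)},v_{a,i(j)})$ of a $D\times D$ matrix $W_k$. After doing this for all $a$ and $j$, set the remaining elements to zero.

**Lookup.** Apply Lemma 4 to the matrices $W_k/\mu$ and multiply the result by $\mu$, obtaining $W(z)$. If $y$ is $m^{-1/10}$-interior, then $y/\kappa$ is $q^{-1/2}$-interior by Eq. (S3). Thus, when $\lfloor y\rfloor=\kappa k+t$, every element of $W(y/\kappa)-W_k$ is $O(\mu/q)$.

Let $\Pi_t$ be the $\mu\times D$ matrix selecting the rows $u_{a_t,i}$, and let $\Pi'_t$ be the $D\times\mu$ matrix selecting the columns $v_{a_t,i}$. Let $\xi_t\in\{\pm1\}^\mu$ list letter $\nu_t$ of the words $\xi(i)$. Define
$$\pi_t(y)=\prod_{l=1}^p\ \sum_{\substack{i\in[m]\\ i\equiv t_l\ (\mathrm{mod}\ \kappa)}}\chi_i(y_l),\qquad \Pi(y)=\sum_t\pi_t(y)\Pi_t.$$
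Form $\Pi'(y)$, $\hat\xi(y)$ and $\hat\jmath(y)$ in the same way from $\Pi'_t$, $\xi_t$ and $j_t$.

Each $\pi_t$ has cost $O(mq)$. Hence $\Pi$, $\Pi'$, $\hat\xi$ and $\hat\jmath I_\mu$ have cost $O(\kappa^p\mu mq)=O(D^4mq)=O(m^{1.29})$. Because $p\ge3$, this is below the bound in Eq. (S4). At an $m^{-1/10}$-interior point with position $t$, Eq. (S1) shows that these four functions differ from $\Pi_t$, $\Pi'_t$, $\xi_t$ and $j_tI_\mu$ by at most $m^{O(1)}\exp(-2m^{0.14})$.

**Decoding.** With $\mathbf 1$ the vector of $\mu$ ones, set
$$Z(y)=\Pi(y)\,W(y/\kappa)\,\Pi'(y)-\hat\jmath(y)I_\mu,\qquad g'(y)=\hat\xi(y)^T\big(I_\mu+\sqrt q\,Z^TZ\big)^{-1}\mathbf 1.$$
The inverse exists and has norm at most one at every point, interior or not. Only two copies of $W$ are used, so $g'$ has the cost in Eq. (S4).

Let $y$ be $m^{-1/10}$-interior with $\lfloor y\rfloor=\kappa k+t$. By Lemma 5, the matrix $Z_0=\Pi_tW_k\Pi_t'-j_tI_\mu$ is diagonal. Its diagonal elements are integers of modulus at most $\mu$. Exactly one of them is zero, namely the one with index $i(j_t)$. Therefore
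$$\xi_t^T(I_\mu+\sqrt q\,Z_0^2)^{-1}\mathbf 1=(\text{letter }\nu_t\text{ of }w'_{j_t})+O(\mu/\sqrt q).$$

Moreover $\|Z-Z_0\|=O(\mu^2/q)$, so $\|Z^TZ-Z_0^2\|=O(\mu^3/q)$. By the resolvent identity, the two inverses differ by $O(\mu^3/\sqrt q)$. The vectors $\xi_t$ and $\mathbf 1$ have norm $\sqrt\mu$. Hence $g'(y)$ equals the required letter up to an error $O(\mu^4/\sqrt q)=O(m^{-0.11})$.

Construct $g''$ from the lists $(w_j'')$ in the same way. Then $g'g''=\sigma(\lfloor y\rfloor)+O(m^{-0.11})$ at these points.

Finally, the map $\Theta(v)=2v/(1+v^2)$ satisfies $|\Theta|\le1$ and $|\Theta(v)\mp1|\le(v\mp1)^2$. Applying it to a function multiplies the cost by a constant. A bounded number of applications to $g'g''$ gives $g$. ∎

## S6. Approximation Theorem for Three or More Input Features

Let $N_R$ be the cardinal B-spline of order $R\ge2$. It is supported on $[0,R]$, takes values in $[0,1]$ and belongs to $C^{R-2}(\mathbb R)$. Let $\mathcal S_m$ be the space of splines
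$$S(x)=\sum_k a_k\prod_{l=1}^pN_R(mx_l-k_l),\qquad -R<k_l<m,\quad x\in Q.$$
We use the following standard facts [13, 15], for $m$ a power of two.

**(S)** The spaces are nested, $\mathcal S_m\subset\mathcal S_{2m}$, and contain all polynomials of degree less than $R$ in each variable. The coefficients satisfy $|a_k|\le C_0\|S\|_\infty$ with $C_0=C_0(p,R)$. For $r\le R$, every continuous $f$ is within $O(\omega_r(f,1/m))$ of $\mathcal S_m$.

**Lemma 7.** *Fix an integer $A\ge1$ and let $R=10A+2$. Let $m$ be a large power of two, and let $J\geq 1$ be an integer with $2^J\le m^A$. Every $S\in\mathcal S_m$ with $\|S\|_\infty\le1$ is within $O(2^{-J})$ of a function of cost $O(J\sqrt{m^p/\log m})$, uniformly on $Q$.*

*Proof.* Split $S$ into $R^p$ parts according to $k\bmod R$. It suffices to treat one part, with indices $k=\gamma+Rk'$, where $\gamma\in\{1-R,\dots,0\}^p$.

Put $y=(mx-\gamma)/R$, which lies in $[0,m)^p$ for $x\in Q$. Let $\psi$ be the function of period one that equals $N_R(Ry)$ on $[0,1]$. The B-splines in this part have disjoint interiors of their supports, so the part equals
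$$a(\lfloor y\rfloor)\prod_{l=1}^p\psi(y_l),\qquad a(k')=a_{\gamma+Rk'}.$$
Coefficients outside the index range are taken to be zero.

Expand $a=C_0\sum_{i=1}^J2^{-i}\sigma_i+O(2^{-J})$ with sign arrays $\sigma_i$ on $[m]^p$. Let $g_i$ be the function given by Lemma 6 for $\sigma_i$, and put $G=C_0\sum_i2^{-i}g_i$. Then $|G|\le C_0$ everywhere, and $G(y)=a(\lfloor y\rfloor)+O(2^{-J})$ at $m^{-1/10}$-interior points.

The function $\psi$ is of class $C^{10A}$, and its derivatives up to that order vanish at the integers. At all remaining points we therefore have $\prod_l\psi(y_l)=O(m^{-A})$. So $G(y)\prod_l\psi(y_l)$ approximates the part to $O(2^{-J})$ on all of $Q$.

As a function of $x_l$, the factor $\psi(y_l)$ has derivative of order $10A$ bounded by $O(m^{10A})$. By (J) it is within $O(m^{-A})$ of a univariate polynomial of degree less than $\lceil m^{1.1}\rceil$. By Lemma 2 this polynomial has cost $O(m^{1.1})$. Substituting these $p$ polynomials proves the lemma. ∎

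*Proof of the Proposition for $p\ge3$.* Take $A=2r+2$ and $R=10A+2$. Let $m$ be a large power of two and write $\omega=\omega_r(f,1/m)$. Put $j_*=\lfloor\frac12\log_2m\rfloor$ and $m_j=m/2^j$ for $0\le j\le j_*$, so that $m_j\ge\sqrt m\ge2^j$.

By (S), there are $S_j\in\mathcal S_{m_j}$ with $\|f-S_j\|_\infty=O(2^{jr}\omega)$. By (J), there is a polynomial $P$ of degree less than $r$ in each variable with $\|f-P\|_\infty=O(m^r\omega)$. We may take these to be best approximations, so their norms are at most $2$. In particular, $P$ has cost $O(1)$. Write
$$S_0=P+\sum_{j=0}^{j_*}\Delta_j,\qquad\Delta_j=S_j-S_{j+1}\quad(j<j_*),\qquad\Delta_{j_*}=S_{j_*}-P.$$
Then $\Delta_j\in\mathcal S_{m_j}$ and $\|\Delta_j\|_\infty=O(4^{jr}\omega)$ for every $j$. For $j=j_*$ this uses $m\le2\cdot4^{j_*}$.

Apply Lemma 7 to each nonzero $\Delta_j$, after normalization, with $J=1+(2r+1)j$. The condition $2^J\le m_j^A$ holds because $2^j\le m_j$. Let $g$ be the sum of $P$ and the resulting approximants, with the normalizations undone. Then
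$$\|f-g\|_\infty=O\Big(\omega+\sum_j4^{jr}\,2^{-(2r+1)j}\,\omega\Big)=O(\omega).$$
Since $\log m_j\ge\frac12\log m$, the cost of $g$ is
$$O\Big(\sum_j(j+1)2^{-jp/2}\sqrt{m^p/\log m}\Big)=O\big(\sqrt{m^p/\log m}\big).$$

Choose $m$ to be the largest power of two not exceeding $c\,(n^2\log n)^{1/p}$, where $c>0$ is a small constant. For large $n$ we have $\log m\ge(\log n)/p$, so $m^p/\log m\le pc^pn^2$. If $c$ is small enough, the cost is at most $(n-1)/2$. Finally $1/m=O(h_n)$, which gives $\omega=O(\omega_r(f,h_n))$. ∎

The upper bounds carry over to the unitary affine eigenvalue PMMs of Ref. [1]. The matrix $\exp(iM(x))$ has the eigenvalue $e^{ig(x)}$, and $|e^{ig}-e^{if}|\le|g-f|$.

## S7. Lower Bounds

We use the standard method of testing against sums of bumps, averaging over shifts of the grid to treat the $L^1$ norm (compare Ref. [11]). Since $Q$ has volume one, a lower bound in $L^1$ holds in every $L^u$.

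Fix a smooth function $\varphi$, supported in $(0,1)^p$, with $0\le\varphi\le1$ and $\varphi=1$ on $Q'=[1/4,3/4]^p$. There is a constant $c_0=c_0(p,s)>0$ such that
$$f_\sigma(x)=c_0m^{-s}\sum_{k\in[m]^p}\sigma_k\,\varphi(mx-k)$$
belongs to $\mathcal H^s$ whenever all $|\sigma_k|\le1$.

For $g\in\mathcal P_n$ and $z\in Q'$, define the *pattern* of $(g,z)$ to be $+1$ at $k$ if $g((k+z)/m)>0$, and $-1$ otherwise. Suppose that a sign array $\sigma$ differs from every pattern in at least $m^p/4$ places. Each disagreement contributes an error of at least $c_0m^{-s}$ at the corresponding point. Hence, for every $g\in\mathcal P_n$,
$$\|f_\sigma-g\|_{L^1}\ge m^{-p}\int_{Q'}\sum_k\Big|(f_\sigma-g)\Big(\frac{k+z}m\Big)\Big|\,dz\ge2^{-p-2}c_0m^{-s}.\tag{S5}$$
It remains to find such a $\sigma$ with $m=O(1/h_n)$.

**One or two input features.** Along a row of grid points parallel to the first axis, a pattern changes sign at most $n$ times. To see this, choose $\epsilon>0$ smaller than all positive values of $g$ on the row and not an eigenvalue of $M$ at its first point. Then $\det(M(x)-\epsilon I)$ is a nonzero polynomial of degree at most $n$ on the line. By continuity of $g$, it has a root strictly between any two neighboring points at which the pattern differs.

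Take $m=4n$ and $\sigma_k=(-1)^{k_1}$. Divide each row into $2n$ disjoint pairs of neighbors. The pattern is constant on at least $n$ of these pairs, and on each of them it disagrees once with $\sigma$. Thus Eq. (S5) applies.

**Three or more input features.** We use Warren's bound [16] in the form given in Ref. [17]: if $K\ge\Sigma$, then $K$ real polynomials of degree at most $d$ in $\Sigma$ variables take at most $(8edK/\Sigma)^\Sigma$ sign vectors in $\{-1,0,1\}^K$.

The characteristic polynomial of a Hermitian matrix has only real roots. By Descartes' rule, the signs of its coefficients determine the number of positive eigenvalues. For a given eigenvalue index, a pattern on $N=m^p$ points is therefore determined by the signs of $Nn$ polynomials. These have degree at most $2n$ in the $\Sigma=(p+1)n^2+p$ real variables describing $M_0,\dots,M_p$ and $z$. There are $n$ choices of index, so for $N\ge\Sigma$ the number of patterns is at most
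$$n\,(16eNn^2/\Sigma)^\Sigma\le n\,(8eN)^\Sigma.\tag{S6}$$
This is less than $e^{N/8}$ whenever $N\ge C_1n^2\log n$, for a suitable constant $C_1=C_1(p)$.

By Hoeffding's inequality, a uniformly random sign array differs from a given pattern in fewer than $N/4$ places with probability at most $e^{-N/8}$. Some $\sigma$ therefore differs from all patterns in at least $N/4$ places. Taking $m=\lceil(C_1n^2\log n)^{1/p}\rceil$ in Eq. (S5) completes the proof of Theorem 2. ∎

If the matrix elements are allowed to be polynomials of a fixed degree in the input features, the degrees and parameter counts in both arguments change only by constant factors. These more general eigenvalue PMMs thus have the same optimal rate.

**Capacity and continuous parameter choices.** The count in Eq. (S6) also applies to any $N$ fixed points, so a shattered set has fewer than $C_1n^2\log n$ points. Conversely, let $p\ge3$ and $m=\lfloor c(n^2\log n)^{1/p}\rfloor$ with $c$ small. Lemma 6 with $A=1$, followed by Lemma 1 with $\epsilon=1/2$, realizes every sign array on the $m^p$ cell centers $(k+\frac12\mathbf 1)/m$ within $\mathcal P_n$. This proves the first part of Theorem 3.

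For the second part we use the argument of DeVore, Howard and Micchelli [18]. Let $m$ be the least integer with $m^p>(p+1)n^2$, and let $\sigma$ range over the boundary of $[-1,1]^{m^p}$. The matrices chosen for $f_\sigma$ define a continuous map from this sphere to $\mathbb R^{(p+1)n^2}$. By the Borsuk–Ulam theorem, some pair $f_\sigma$ and $f_{-\sigma}=-f_\sigma$ receives the same matrices. One of the two is then approximated with error at least $\|f_\sigma\|_\infty=c_0m^{-s}\asymp n^{-2s/p}$. ∎

## References

1. P. Cook, D. Jammooa, M. Hjorth-Jensen, D. D. Lee and D. Lee. Parametric matrix models. arXiv:2401.11694 (2024).
2. A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* **14** (1959).
3. A. Shtoff. The spectral neuron. arXiv:2608.08003 (2026).
4. E. O'Reilly and V. Chandrasekaran. Spectrahedral regression. *SIAM J. Optim.* **33** (2023).
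5. A. Boralevi, J. van Doornmalen, J. Draisma, M. E. Hochstenbach and B. Plestenjak. Uniform determinantal representations. *SIAM J. Appl. Algebra Geom.* **1** (2017).
6. Z. Shen, H. Yang and S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. *J. Math. Pures Appl.* **157** (2022).
7. T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693 (2026).
8. N. Alon, A. Moitra and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *J. Eur. Math. Soc.* **15** (2013).
9. Y. Birk, N. Linial and R. Meshulam. On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels. *IEEE Trans. Inform. Theory* **39** (1993).
10. W. Maass. Neural nets with superlinear VC-dimension. *Neural Comput.* **6** (1994).
11. J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *J. Mach. Learn. Res.* **24** (2023).
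12. J. W. Helton, S. A. McCullough and V. Vinnikov. Noncommutative convexity arises from linear matrix inequalities. *J. Funct. Anal.* **240** (2006).
13. R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer (1993).
14. V. Totik. Polynomial approximation on polytopes. *Mem. Amer. Math. Soc.* **232** (2014).
15. R. A. DeVore and V. A. Popov. Interpolation of Besov spaces. *Trans. Amer. Math. Soc.* **305** (1988).
16. H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* **133** (1968).
17. P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* **18** (1995).
18. R. A. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* **63** (1989).
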